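# The Cost of Gaussian Process Inference with a Mean or Variance Guarantee at a Single Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process (GP) posteriors are usually reported through pointwise means and variances, but known lower bounds on the number of kernel evaluations concern the entire fit. We determine, up to logarithmic factors, the cost of a variance guarantee at one point. With $N$ observations, unit noise and effective dimension at most $D$, every adaptive randomized algorithm needs $ND/\mathrm{polylog}(D)$ kernel evaluations merely to decide whether one posterior variance is below 0.01 or above 0.99. Inducing point methods match this bound. The obstruction is not confined to adversarial test points. For the squared exponential kernel with i.i.d. training and test inputs, expected error $1/\mathrm{polylog}(N)$ requires $N^2/\mathrm{polylog}(N)$ evaluations, as does estimating the log-determinant per observation. Our proofs handle adaptivity by showing that the algorithm's own posterior over the unseen kernel has exponentially decaying correlations.

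## 1 Introduction

Exact Gaussian process (GP) regression on $N$ observations starts by forming an $N\times N$ kernel matrix, which large data sets make impractical. Huggins et al. (2019) asked whether a trustworthy approximation is available at linear cost. They argued that it should be judged by what practitioners report: posterior means and variances at individual points. They bounded these errors by a preconditioned Fisher divergence, which they minimized over $M$ inducing points. Their cost is linear only while $M$ stays bounded, so a basic question remains. How much does a pointwise guarantee cost, if any method at all may be used?

Upper bounds are now well understood. Sparse methods (Titsias, 2009; Burt et al., 2020) are accurate once the inducing points capture enough of the kernel spectrum. With leverage score sampling, roughly $D$ inducing points and $ND$ kernel evaluations suffice, where $D$ is the effective dimension (Musco and Musco, 2017; Calandriello et al., 2019). Lower bounds are known for learning an entire predictor (Cesa-Bianchi et al., 2015), and a bound of order $ND$ is known for approximating all $N$ regression coefficients (Yasuda et al., 2019). On the hard instances behind these bounds, however, any single variance can be found with $N$ evaluations. They leave room for methods that concentrate their effort on one test point, as local GP approximations do (Gramacy and Apley, 2015). We know of no earlier superlinear lower bound on the number of kernel evaluations needed for one variance at constant noise.

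In Section 2 we fix the model and note that one variance really is polynomially cheaper than the whole posterior when the kernel matrix has bounded norm. In Section 3 we show that in general it is not: $ND/\mathrm{polylog}(D)$ evaluations are needed to improve on the trivial estimate $1/2$. In Section 4 we prove a nearly quadratic bound for a typical test point, with i.i.d. inputs and the squared exponential kernel. Both results rest on a correlation inequality given in Section 5. All proofs are in the appendix.

## 2 Gaussian process regression and kernel queries

Let $f\sim\mathrm{GP}(0,k)$ with $k(x,x)=1$, and suppose $y_i\sim\mathcal N(f(x_i),1)$ for $i=1,\dots,N$. Write $K=(k(x_i,x_j))_{ij}$ and, for a test input $x_*$, write $k_*=(k(x_i,x_*))_i$. The posterior mean and variance of $f(x_*)$, and the effective dimension, are
$$
\mu_*=k_*^\top(K+I)^{-1}y,\qquad v_*=1-k_*^\top(K+I)^{-1}k_*,\qquad d_{\rm eff}=\operatorname{tr}K(K+I)^{-1}.
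$$
We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

An algorithm knows $N$ and $y$. A *query* names two of the inputs $x_1,\dots,x_N,x_*$ and returns their exact kernel value. Queries may be adaptive and randomized, and all other computation is free. Known techniques give two upper bounds.

**Proposition 2.1.** *Let $0<\epsilon<1/2$. Each of the following holds with probability at least $2/3$.*

*(a) If $d_{\rm eff}\le D$ with $D\ge1$, then $O(ND\epsilon^{-1}\log(D/\epsilon))$ queries give $v_*$ to relative error $\epsilon$.*

*(b) Fix $\epsilon$ and $\kappa\ge1$. If $\|K\|\le\kappa$, then $O(N^{2-1/t})$ queries give $v_*$ to additive error $\epsilon$, where $t=O(\sqrt\kappa\log(\kappa/\epsilon))$.*

See Appendix A for the proof. Part (b) separates the pointwise problem from the global one. Finding the variances at all training inputs takes $\Omega(N^2)$ queries even when $\|K\|\le2$, since it locates a single duplicated pair among orthogonal inputs. Part (b) also shows that no family of kernel matrices with bounded norm can yield a nearly quadratic lower bound at constant accuracy.

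## 3 A single test point

Our first result shows that Proposition 2.1(a) is optimal up to logarithms. The bound holds even for deciding whether the data nearly determine $f(x_*)$ or say almost nothing about it.

**Theorem 3.1.** *For every $\epsilon\in(0,1/2)$ there are $c_\epsilon,D_\epsilon>0$ such that the following holds whenever $N\ge D\ge D_\epsilon$. Let $k(x,x')=\langle x,x'\rangle$ on unit vectors in $\mathbb R^D$, so that $d_{\rm eff}\le D$. Any algorithm that distinguishes $v_*\le\epsilon$ from $v_*\ge1-\epsilon$ with probability at least $2/3$ needs, in the worst case, at least*
$$
c_\epsilon\,\frac{ND}{\log^{14}D}
$$
*queries. This remains true if a query may also return any one coordinate of an input. It also holds for $\mu_*$ in place of $v_*$, with $y$ the values of a function of RKHS norm one.*

Because coordinates may be read, the theorem bounds the running time of every algorithm that receives the inputs as an $N\times D$ array. This includes methods that optimize inducing point locations, whatever objective they use.

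The hard instance passes a sign $\tau\in\{\pm1\}$ along a chain. Take $L\ge3$, a block length $b$, a multiple $n$ of $b$, and an $n\times n$ orthogonal matrix $U$. Let $z_1,\dots,z_{L-1}$ be independent $\mathcal N(0,I_n)$ vectors. Layers $1,\dots,L$ have the following (incoming, outgoing) vectors:
$$
(\mathbf 1,z_1),\quad (Uz_1,z_2),\quad\dots,\quad(Uz_{L-2},z_{L-1}),\quad(Uz_{L-1},\tau\mathbf 1).
$$
Split the $n$ coordinates into blocks of length $b$. A *site* $c$ is a layer together with a block. Its *record* consists of the two corresponding pieces of length $b$, both multiplied by a sign $\eta_c$. We set $\eta_c=1$ in the first layer and $\eta_c=\tau$ in the last. All other signs are independent and uniform.

A record determines an orthogonal map from its incoming direction to its outgoing direction. Composing all these maps with copies of $U$ reveals $\tau$. A small fraction of the records reveals almost nothing, however they are chosen.

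**Proposition 3.2.** *Let $s=\lfloor n/(384^2b^3\log(9n))\rfloor\ge1$. There is an orthogonal $U$ such that, for every algorithm that adaptively reads at most $s$ records, the output laws under $\tau=1$ and $\tau=-1$ are within total variation distance $s4^{2-L}+2Lne^{-b/8}$.*

We prove this in Appendix B. In Appendix C we encode the chain in a regression problem in which each record costs about $N$ queries to find.

The chain is a variant of iterated Forrelation (Aaronson and Ambainis, 2015), with the random orthogonal matrix of Tal (2020). Bansal and Sinha (2021) and Sherstov et al. (2021) proved optimal lower bounds for those problems with a fixed number of layers. There the signal decays exponentially in the number of layers. Our blocks let it survive $\log n$ layers, and our proof uses no Fourier analysis of decision trees. Encoding a product of orthogonal maps in a linear system follows Harrow et al. (2009); see also Montanaro and Shao (2024). Hiding inputs among repeated orthogonal vectors follows Cesa-Bianchi et al. (2015) and Yasuda et al. (2019). For single coordinates of sparse linear systems, see Andoni et al. (2019).

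## 4 Random test points

The test input in Theorem 3.1 looks nothing like the training inputs. One might hope that a test input drawn from the training distribution is easier, particularly for a standard kernel. Our second result rules this out.

**Theorem 4.1.** *Let $k(x,x')=e^{-|x-x'|^2/2}$ and $y=0$. There is an absolute constant $C$ such that the following holds for all large $N$. For every algorithm making at most $N^2/\log^CN$ queries, there is a distribution on $\mathbb R^N$ such that, when $x_1,\dots,x_N,x_*$ are drawn i.i.d. from it, the output $\hat v$ satisfies*
$$
\mathbb E|\hat v-v_*|\ge\log^{-C}N .
$$
*The same holds with $N^{-1}\log\det(K+I)$ in place of $v_*$.*

In particular, for no $c>0$ do $N^{2-c}\,\mathrm{poly}(1/\epsilon)$ queries suffice for expected error $\epsilon$. This applies both to a typical posterior variance and to the log marginal likelihood per observation.

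To affect a typical variance, the hidden sign must move a $1/\mathrm{polylog}(N)$ fraction of the spectrum. So we transport a whole subspace rather than one vector, and we close the chain into a ring. Set
$$
L=6\lceil\log^2N\rceil,\quad n=\lfloor N/L^{93}\rfloor,\quad d=2\lfloor n/(2L^{43})\rfloor,\quad \lambda=L^5,\quad \beta=\lambda/\sqrt n .
$$
Arrange $m=Ln$ points in layers of size $n$, indexed by $\mathbb Z/L\mathbb Z$. Give each point $i$ an independent latent vector $\xi_i\sim\mathcal N(0,I_d)$, and let $\Xi_l\in\mathbb R^{n\times d}$ collect those of layer $l$. Fix a skew-symmetric $\mathsf J$ with $\mathsf J^2=-I_d$. Put $R_0=e^{\theta\mathsf J}$ and $R_l=I$ for $l\ne0$.

Let $Y$ be the symmetric $m\times m$ matrix whose $(l,l+1)$ block is
$$
\beta\,\Xi_lR_l\Xi_{l+1}^\top+Z_l ,
$$
where the $Z_l$ are independent standard Gaussian matrices. All entries that do not join adjacent layers are zero. The cases $\theta=0$ and $\theta=\pi$ give $R_0=I$ and $R_0=-I$.

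**Proposition 4.2.** *For large $N$ and every algorithm that adaptively reads at most $d^2/2$ entries of $Y$, the output laws under $\theta=0$ and $\theta=\pi$ are within total variation distance $1/N$.*

Appendix D proves this by bounding the Fisher information about $\theta$, and Appendix E deduces Theorem 4.1.

Jin et al. (2023) used cycles with matching spectral moments to prove lower bounds against non-adaptive random walks. Li and Woodruff (2016) proved nearly quadratic bounds for non-adaptive sketches of high Schatten norms. Information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020) controls related synchronization problems on a fixed observation graph. In Proposition 4.2 the graph is chosen adaptively, and the latent dimension is within a polylogarithmic factor of the size of the matrix.

## 5 Decay of correlations

Partition the coordinates of a Euclidean space into layers arranged on a path or a cycle. A matrix has *range* $\varrho$ if its blocks vanish between layers more than $\varrho$ apart. Call a function *tame* if it is smooth and it and all its derivatives grow at most polynomially.

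Let $\nu\propto e^{-V}$ be a probability measure with $V$ tame and all moments finite. Write $\|\cdot\|_p$ for $L^p(\nu)$ norms. For a vector field $w$, put $\delta w=\langle\nabla V,w\rangle-\operatorname{div}w$, so that $\mathbb E_\nu[F\,\delta w]=\mathbb E_\nu\langle\nabla F,w\rangle$.

**Lemma 5.1.** *Suppose $\nabla^2V=I+P$, where $P$ has range $\varrho$ everywhere. Let $M\ge1$ be an integer. Let $F$ and $G$ be tame functions that depend on two sets of layers more than $(M-1)\varrho$ apart. Put $\Gamma=\|\nabla G\|_8$ and $a=(\mathbb E_\nu\|P\|^{8M})^{1/(8M)}$.*

*(a) If $\|P\|\le1/4$ everywhere, then $|\operatorname{Cov}_\nu(F,G)|\le\frac43\,4^{-M}\,\|\nabla F\|_2\,\Gamma$.*

*(b) If $F-G=\delta h$ for a tame vector field $h$, then*
$$
(\mathbb E_\nu G)^2\le\mathbb E_\nu[FG]+a^M\Gamma\big(\|h\|_2+M(1+a^M)\Gamma\big).
$$

The proof is in Appendix F. Part (a) is a form of the classical estimate of Helffer and Sjöstrand (1994). Part (b) assumes neither convexity nor a Poincaré inequality. It requires control of the Hessian only at a typical draw from $\nu$.

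This is what lets us handle adaptivity in the ring. There $\nu$ is the algorithm's posterior over the latent vectors, and the true latent vectors are themselves a draw from it. At the truth, the residuals in the Hessian are pure noise, and they form a matrix martingale under any query strategy. The noise in heavily queried rows is too large to ignore, but a linear preconditioner cancels it.

## 6 Discussion

We have shown that a guarantee for one posterior variance costs $ND$ kernel evaluations, up to logarithmic factors. Over the class of problems with effective dimension at most $D$, nearly linear query cost is therefore possible exactly when $D=N^{o(1)}$. No choice of objective or approximating family changes this.

Our results have several limits. The logarithmic exponents are large, particularly in Theorem 4.1, so the bounds are asymptotic. Theorem 4.1 uses high-dimensional inputs that are seen only through the kernel, and it does not constrain methods that exploit low-dimensional coordinates. We do not know whether it holds at constant accuracy, or whether random test points require $ND$ queries when $D$ is much smaller than $N$.

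# Appendix

## A Proof of Proposition 2.1

**(a)** We have $\operatorname{tr}K(K+\epsilon I)^{-1}\le D/\epsilon$. With the stated number of queries and probability at least $2/3$, the algorithm of Musco and Musco (2017) therefore finds inducing points whose Nyström matrix satisfies $Q\preceq K\preceq Q+\epsilon I$. Adding $x_*$ to the inducing points preserves these inequalities. Define
$$
\hat v=\min_w\{1-2w^\top k_*+w^\top Qw+|w|^2\}.
$$
The first three terms have a nonnegative sum, because the joint Nyström matrix is positive semidefinite. Replacing $Q$ by $K$ gives $v_*$. Hence $\hat v\le v_*\le(1+\epsilon)\hat v$.

**(b)** We sparsify repeatedly, as in Bravyi et al. (2021). Since $|k_*|^2\le\kappa$, Chebyshev approximation of $1/(1+x)$ on $[0,\kappa]$ reduces the task to estimating $u^\top A^ju$ to constant accuracy for $j\le t$. Here $A=K/\kappa$ and $u$ is a known unit vector.

Let $\mathrm{Sp}(w)$ average $s$ independent copies of $w_ie_i/p_i$, where $i$ has probability $p_i=w_i^2/|w|^2$, and let $\mathrm{Sp}(0)=0$. Its mean is $w$ and its covariance is at most $|w|^2I/s$. Put $w^{(0)}=u$ and $w^{(j+1)}=A\,\mathrm{Sp}(w^{(j)})$, at a cost of $sN$ queries per step.

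Then $\mathbb E|w^{(j)}|^2\le(1+N/s)^j$. Summing martingale increments shows that $u^\top w^{(j)}$ is unbiased with variance at most $(t/s)(1+N/s)^{t-1}$. Take $s$ to be a large constant times $N^{1-1/t}$. ∎

## B Proof of Proposition 3.2

**Choice of $U$.** For Haar-distributed $U$ and fixed unit vectors $u,u'$, we have $\Pr(|u^\top Uu'|>t)\le2e^{-nt^2/2}$. The norm of an $sb\times sb$ submatrix is at most twice the maximum of its bilinear form over two $1/4$-nets, each of size at most $9^{sb}$. Take a union bound over at most $(9n)^{2sb}$ pairs, with $t^2=8sb\log(9n)/n$. This gives a $U$ for which every such submatrix has norm at most
$$
6\sqrt{sb\log(9n)/n}\le1/(64b).
$$

**The likelihood.** Fix a set $S$ of at most $s$ sites, and let $S_l$ be its part in layer $l$. Call its records *regular* if every piece has squared norm at most $2b$. We compare the densities $p_\tau$ of the nonconstant pieces at regular values.

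Before the signs are applied, the outgoing pieces of $S_l$ and the incoming pieces of $S_{l+1}$ are jointly Gaussian. Their covariance $\Sigma_l$ has identity diagonal blocks and a submatrix of $U$ off the diagonal. Thus $\|I-\Sigma_l^{-1}\|\le1/(32b)$. These groups of pieces are independent over $l$.

Let $r_l$ list the observed values of group $l$, and let $\eta\cdot r_l$ multiply each piece by the sign of its site. Then
$$
p_\tau\propto\mathbb E_\eta\exp\Big(\tfrac12\sum_{l<L}\eta^\top J_l\eta\Big),\qquad
\eta^\top J_l\eta=(\eta\cdot r_l)^\top(I-\Sigma_l^{-1})(\eta\cdot r_l),
$$
where the omitted factor does not depend on $\tau$. The matrix $J_l$ is indexed by $S_l\cup S_{l+1}$, and regularity gives $\|J_l\|\le1/16$.

**A log-concave representation.** We decouple the signs with a Gaussian field, as in Bauerschmidt and Bodineau (2019). Replacing $J_l$ by $J_l+I/16$ changes the expectation by a constant factor. Put $B_l=(J_l+I/16)^{1/2}$. For $\phi=(\phi_1,\dots,\phi_{L-1})$ with $\phi_l\in\mathbb R^{S_l\cup S_{l+1}}$, put $B\phi=\sum_lB_l\phi_l\in\mathbb R^S$. Each site occurs in at most two terms, so $\|B\|^2\le1/4$.

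Write $e^{|B_l\eta|^2/2}$ as a Gaussian average of $e^{\langle\phi_l,B_l\eta\rangle}$, and average over the interior signs. We obtain $p_\tau\propto e^{\Psi(1,\tau)}$, where
$$
\Psi(t,t')=\log\int\exp\Big(-\tfrac12|\phi|^2+\sum_{c\in S\setminus(S_1\cup S_L)}\log\cosh(B\phi)_c+tF(\phi)+t'G(\phi)\Big)d\phi .
$$
Here $F=\sum_{c\in S_1}(B\phi)_c$ depends only on $\phi_1$, and $G=\sum_{c\in S_L}(B\phi)_c$ depends only on $\phi_{L-1}$. Both are linear, with gradients of norm at most $\sqrt s/2$.

The potential in this integral has Hessian $I+P$, where $P$ has range one and $\|P\|\le1/4$. Lemma 5.1(a) with $M=L-2$ gives
$$
|\partial_t\partial_{t'}\Psi|=|\operatorname{Cov}(F,G)|\le\tfrac13s4^{2-L}.
$$
The substitution $\phi\mapsto-\phi$ shows that $\Psi(t,t')=\Psi(-t,-t')$. Hence
$$
\Big|\log\frac{p_1}{p_{-1}}\Big|=\frac12\Big|\iint_{[-1,1]^2}\partial_t\partial_{t'}\Psi\Big|\le s4^{2-L}.
$$

**Adaptivity.** Fix the algorithm's random bits. Whether it reads a given sequence of sites is determined by the records of those sites. So the likelihood ratio of a transcript is the ratio just bounded, and that bound holds for every $S$ and all regular records. Since $\Pr(\chi^2_b>2b)\le e^{-b/8}$, an irregular piece occurs with probability at most $2Lne^{-b/8}$. ∎

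## C Proof of Theorem 3.1

Set
$$
L=\lceil\log_2D\rceil,\quad b=\lceil10^5L^2/\epsilon\rceil,\quad \ell=\lceil4L/\epsilon\rceil,\quad\Lambda=2\ell+4L-2,\quad\rho=\lceil\Lambda^2/\epsilon\rceil .
$$
Let $n$ be the largest multiple of $b$ that is at most $D/(4\Lambda\rho)$. There are $W=Ln/b$ sites. Take $U$ and $s$ from Proposition 3.2. For fixed $\epsilon$, we have $s\asymp D/\log^{10}D$.

### C.1 The chain transmits the sign

For each site, use its record to choose a $b\times b$ orthogonal matrix that takes the direction of the incoming piece to that of the outgoing piece. Let $O_l$ be the block diagonal matrix formed from these in layer $l$. Put $T=O_LUO_{L-1}\cdots UO_1$ and $u=\mathbf 1/\sqrt n$.

Let $\bar z$ denote $z$ with each block rescaled to norm $\sqrt b$. The matrix $O_l$ maps the rescaled incoming vector exactly to the rescaled outgoing vector. Therefore
$$
|T\mathbf 1-\tau\mathbf 1|\le\sum_{l<L}\big(|z_l-\bar z_l|+|Uz_l-\overline{Uz_l}|\big).
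$$
For standard Gaussian $z$, we have $\mathbb E|z-\bar z|^2\le(n/b)\operatorname{Var}(\chi^2_b)/b=2n/b$. So $\mathbb E|Tu-\tau u|\le2L\sqrt{2/b}$. By Markov's inequality, with probability at least 0.99,
$$
\tau\langle u,Tu\rangle\ge1-\epsilon/2. \tag{C.1}
$$

### C.2 The regression problem

Let $T_1,\dots,T_{\Lambda-1}$ be the following list of matrices: first $\ell$ identities, then
$$
O_1,\ I,\ U,\ I,\ O_2,\ I,\ U,\ I,\ \dots,\ O_L,
$$
then $\ell$ more identities.

For the linear kernel, $f(x)=\langle w,x\rangle$ with $w\sim\mathcal N(0,I)$. Divide $\Lambda n$ of the coordinates of $w$ into nodes $w_0,\dots,w_{\Lambda-1}\in\mathbb R^n$, and add one *decoy* coordinate for each site. This uses at most $D$ coordinates.

Each coordinate of $(w_j-T_jw_{j-1})/\sqrt2$ is the inner product of $w$ with a unit vector, which we call a *constraint*. Each site contributes $b$ constraints through its block of $O_l$. The constraints coming from $I$ and $U$ are deterministic, and we call them *public*.

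The training set contains $\rho$ copies of every public constraint. The remaining $N'\ge3N/4$ inputs are *hidden*. Each hidden input independently receives a uniformly random site as its *label*. It is then one of two kinds:

- With probability $p=2Ln\rho/N'\le1$, it is a uniformly chosen constraint of that site.
- Otherwise, it is the basis vector of that site's decoy coordinate.

Each site constraint appears $2\rho$ times on average. By a Chernoff bound, all appear at least $\rho$ times, except with probability at most $De^{-\rho/4}=o(1)$.

Let $x_*$ equal $u/\sqrt{2\ell}$ on each of the first $\ell$ and last $\ell$ nodes, and zero elsewhere. Then $v_*=x_*^\top(I+\sum_ix_ix_i^\top)^{-1}x_*$, and the decoy coordinates decouple.

On the nodes, $\sum_ix_ix_i^\top$ vanishes on the subspace $\mathcal W=\{w:w_j=T_jw_{j-1}\text{ for all }j\}$. Rotating each node turns $\sum_j|w_j-T_jw_{j-1}|^2$ into the Laplacian form of a path, whose spectral gap is at least $4/\Lambda^2$. So $\sum_ix_ix_i^\top\succeq(2\rho/\Lambda^2)I$ on $\mathcal W^\perp$.

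The projection of $x_*$ onto $\mathcal W$ has squared norm $\ell|u+T^\top u|^2/(2\Lambda)$. Thus
$$
0\le v_*-\frac\ell\Lambda\big(1+\langle u,Tu\rangle\big)\le\frac\epsilon2 .
$$
Since $1-\epsilon/2\le2\ell/\Lambda\le1$, inequality (C.1) gives $v_*\ge1-\epsilon$ when $\tau=1$, and $v_*\le\epsilon$ when $\tau=-1$.

### C.3 Each record is expensive

Say that a site *owns* its decoy coordinate and its block in the two nodes adjacent to its $O_l$. Different sites own disjoint coordinates, and a hidden input is supported on those of its label. Because of the identities surrounding each $U$, every public constraint meets the coordinates of at most one site. The same is true of $x_*$ and of every basis vector.

Diagonal kernel queries return 1. Any other query involving a hidden input returns zero unless its label *matches* one specified site, or the label of the other hidden input in the query.

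We simulate a $q$-query algorithm using access to records. The simulator draws the labels and the other choices itself. It *exposes* a hidden input when that input is involved in a match or has taken part in $\lceil W/2\rceil$ queries. If an exposed input is not a decoy, the simulator reads the record of its site. This is enough to answer every query.

Given the history and all other labels, an unexposed label is uniform over at least $W/2$ sites. So a query involving an unexposed input produces a match with probability at most $2/W$. Matches expose at most $4q/W$ inputs in expectation, and the query threshold exposes at most $4q/W$ more.

Whether an unexposed input is a decoy is independent of the history. The expected number of records read is therefore at most
$$
8qp/W\le22\,qb\rho/N .
$$

Suppose $q\le sN/(2200\,b\rho)$. Then the simulator needs more than $s$ records with probability at most 0.01, and we stop it in that case. A correct algorithm would let it guess a uniform $\tau$ with probability at least $2/3-0.02-o(1)$. Proposition 3.2 allows only $1/2+o(1)$. Since $sN/(b\rho)\asymp ND/\log^{14}D$, the claim for $v_*$ follows.

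For the mean, take $y_i=\langle x_i,x_*\rangle$. These values are deterministic for public inputs and zero for hidden ones, so they reveal nothing. They give $\mu_*=1-v_*$. ∎

## D Proof of Proposition 4.2

Fix $\theta\in[0,\pi]$. We may assume that the algorithm is deterministic and reads only distinct entries joining adjacent layers. Implied constants below are absolute.

After the algorithm stops, call a point *heavy* if it took part in more than $d$ queries, and *light* otherwise. Denote these sets by $\mathcal H$ and $\mathcal L$. Then $|\mathcal H|\le d$. Extend the transcript by reading all remaining entries that join a heavy point to an adjacent layer. Let $\Omega$ be the set of all edges read.

For $i$ in layer $l$ and $j$ in layer $l+1$, put $R_{ij}=R_l$ and $R_{ji}=R_l^\top$. Each query is a function of earlier answers, so the posterior of $\xi$ given the transcript is $\nu\propto e^{-V}$, with
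$$
V(\xi)=\tfrac12|\xi|^2+\tfrac12\sum_{\{i,j\}\in\Omega}z_{ij}^2,\qquad z_{ij}=Y_{ij}-\beta\,\xi_i^\top R_{ij}\xi_j .
$$
Averaging over $\nu$ and then over the transcript is the same as averaging over the true $\xi$ and the noise. At the true $\xi$, the $z_{ij}$ are entries of the symmetric noise matrix $Z$.

### D.1 Random matrix estimates

Let $\tilde Z$ keep the noise from those of the algorithm's own queries whose endpoints had each taken part in fewer than $d$ earlier queries. It contains every queried entry between light points.

Given $\xi$, the matrix $\tilde Z$ is a martingale with increments $g(e_ie_j^\top+e_je_i^\top)$, where $g$ is standard normal and $(i,j)$ is predictable. Its predictable quadratic variation is at most $dI$. The tail bound for adapted matrix sequences (Tropp, 2011) gives
$$
\Pr(\|\tilde Z\|\ge t)\le2me^{-t^2/(2d)}.
$$

Let $\varkappa$ be the largest of the following quantities:

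1. $\|\Xi_l^\top\Xi_l/n-I\|$, over layers $l$.
2. $\|\Xi_S\|/\sqrt n$ and $\|Z_{SS}\|/\sqrt n$, over sets $S$ of at most $2d$ points. Here $\Xi_S$ has rows $\xi_i$ for $i\in S$.
3. $\|Z_{lS}^\top Z_{lS}/n-I\|$, over layers $l$ and sets $S$ of at most $d$ points in the two adjacent layers. Here $Z_{lS}$ has its rows in layer $l$ and its columns in $S$.
4. $\|\tilde Z\|/\sqrt n$.

The singular values of a standard Gaussian $n_1\times n_2$ matrix lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). A union bound over the $e^{O(d\log m)}$ choices of $l$ and $S$, together with the bound on $\tilde Z$, gives
$$
(\mathbb E\varkappa^{8L})^{1/(8L)}=O\big(\sqrt{dL/n}\big)=O(L^{-21}). \tag{D.1}
$$
Put $\omega=\lambda^2(\varkappa+\varkappa^2)$.

### D.2 Preconditioning the posterior

For a direction $u=(u_i)$, put $a_{ij}=\beta u_i^\top R_{ij}\xi_j$. Then
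$$
\nabla^2V[u,u]=|u|^2+\sum_{\{i,j\}\in\Omega}(a_{ij}+a_{ji})^2-2\beta\sum_{\{i,j\}\in\Omega}z_{ij}u_i^\top R_{ij}u_j .
$$
We estimate both sums at the true $\xi$. Between two given layers, $R_{ij}$ is a fixed orthogonal matrix, so it does not affect the norm of the corresponding block.

*The first sum.* A light point $i$ has at most $2d$ neighbors in $\Omega$, so item 2 gives $\sum_ja_{ij}^2\le2\lambda^2\varkappa^2|u_i|^2$. For heavy $i$, the same bound holds for the sum over heavy $j$. The sum over all neighbors of a heavy $i$ is $2\lambda^2(1+O(\varkappa))|u_i|^2$, by item 1. Separate the terms $a_{ij}$ with $i$ heavy and $j$ light, and apply Cauchy–Schwarz to the cross terms. The first sum equals
$$
2\lambda^2|u_{\mathcal H}|^2+O(\omega)|u|^2 .
$$

*The second sum.* Edges between two light points or two heavy points contribute $O(\lambda\varkappa)|u|^2$, by items 4 and 2. The remaining edges contribute $-2\langle u_{\mathcal L},\mathcal Zu_{\mathcal H}\rangle$, where
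$$
(\mathcal Zu_{\mathcal H})_j=\beta\sum_{i\in\mathcal H}z_{ij}R_{ji}u_i\qquad(j\in\mathcal L)
$$
and the sum runs over the layers adjacent to that of $j$. Apply item 3 in each layer, and use item 2 to remove the heavy rows. This gives
$$
|\mathcal Zu_{\mathcal H}|^2=2\lambda^2|u_{\mathcal H}|^2+O(\omega)|u|^2 .
$$

The two large terms therefore complete a square:
$$
\nabla^2V[u,u]=|u_{\mathcal H}|^2+|u_{\mathcal L}-\mathcal Zu_{\mathcal H}|^2+O(\omega)|u|^2 . \tag{D.2}
$$

Define $\mathcal Y$ like $\mathcal Z$, with $Y_{ij}$ in place of $z_{ij}$. It depends only on the transcript. Items 1 and 2 give
$$
\|\mathcal Y-\mathcal Z\|=O\big(\beta^2\max_l\|\Xi_l\|\,\|\Xi_{\mathcal H}\|\big)=O(\omega),
$$
and hence $\|\mathcal Y\|=O(\lambda(1+\omega))$.

Now change variables by
$$
\xi_{\mathcal H}=\tilde\xi_{\mathcal H},\qquad \xi_{\mathcal L}=\tilde\xi_{\mathcal L}+\mathcal Y\tilde\xi_{\mathcal H}.
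$$
Both this map and the original Hessian have range one. So the Hessian in the new variables is $I+P$, where $P$ has range three everywhere. By (D.2), $\|P\|=O(\lambda^2(\omega+\omega^3))$ at the true $\xi$. Take $M=L/6-1$. Then (D.1) gives, for large $N$,
$$
(\mathbb E\|P\|^{8M})^{1/(8M)}=O(1/L)\le1/4. \tag{D.3}
$$

### D.3 The Fisher information

For each $l$, define
$$
S_l=\beta\sum z_{ij}\,\xi_i^\top R_l\mathsf J\xi_j,
$$
where the sum is over edges of $\Omega$ with $i$ in layer $l$ and $j$ in layer $l+1$. Since $S_0=-\partial_\theta V$, the score of the transcript is $\mathbb E_\nu S_0$. Its Fisher information is $\mathcal I(\theta)=\mathbb E(\mathbb E_\nu S_0)^2$.

We use two identities. First, given $\xi$, both $S_0$ and $S_{L/2}$ are sums of martingale differences in the order of the queries. No query contributes to both, so
$$
\mathbb E[S_0S_{L/2}]=0. \tag{D.4}
$$

Second, let $h_i=\mathsf J\xi_i$ in layers $1,\dots,L/2$, and let $h_i=0$ elsewhere. This field generates a rotation of half the ring. The rotation preserves volume, the prior, and every term of $V$ except those joining the two halves. Differentiating those terms gives
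$$
\delta h=S_{L/2}-S_0 .
$$
This identity is preserved when $h$ is expressed in the variables $\tilde\xi$.

In those variables, $S_0$ depends on layers $-1,\dots,2$, and $S_{L/2}$ depends on layers $L/2-1,\dots,L/2+2$. These sets are $L/2-3>3(M-1)$ apart. Apply Lemma 5.1(b) with $G=S_0$ and $F=S_{L/2}$, and average over the transcript. The first term vanishes by (D.4).

For the remainder, $|\nabla S_0|$ and $|h|$ are bounded by $N^{O(1)}$ times a fixed polynomial in the largest absolute entry of $\xi$ and $Z$. Their eighth moments are thus $N^{O(1)}$. Hölder's inequality and (D.3) give
$$
\mathcal I(\theta)\le N^{O(1)}4^{-M},
$$
uniformly in $\theta$. The total variation distance is at most $\frac12\int_0^\pi\sqrt{\mathcal I(\theta)}\,d\theta$. Since $M\ge\log^2N-1$, this is below $1/N$ for large $N$. ∎

## E Proof of Theorem 4.1

Couple the cases $\theta=0$ and $\theta=\pi$ by using the same $\xi$ and $Z$. Put
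$$
H_\theta=Y/(\beta n),\qquad\gamma=\cosh(1/L)-1\sim1/(2L^2),\qquad A_\theta=(2+2\gamma)I-H_\theta .
$$
Define $\bar H_\theta$ and $\bar A_\theta$ by deleting the noise and replacing each $\Xi_l/\sqrt n$ by its polar factor. The singular value bound of Appendix D.1 shows that $\|H_\theta-\bar H_\theta\|\le7/\lambda$ for both values of $\theta$, except with probability $o(1/N)$. We work on this event.

### E.1 The spectra differ

On the span of the polar factors, $\bar H_\theta$ has eigenvalues $2\cos((2\pi j+\theta)/L)$ for $0\le j<L$, each with multiplicity $d$. It vanishes on the orthogonal complement. We use the identity
$$
\prod_{j=0}^{L-1}\Big(2\cosh t-2\cos\frac{2\pi j+\theta}L\Big)=2\cosh(Lt)-2\cos\theta .
$$
Evaluating it and its logarithmic derivative at $t=1/L$ gives
$$
\log\frac{\det\bar A_\pi}{\det\bar A_0}=2d\log\coth\tfrac12,\qquad
\operatorname{tr}\bar A_0^{-1}-\operatorname{tr}\bar A_\pi^{-1}=\frac{dL}{\sinh(1/L)\sinh1}.
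$$

Without the bars, these quantities equal $\int_0^1\operatorname{tr}((A_0+t\Delta)^{-1}\Delta)\,dt$ and $\operatorname{tr}(A_0^{-1}\Delta A_\pi^{-1})$, where $\Delta=A_\pi-A_0$. Both $\Delta$ and its barred version have rank at most $2d$ and bounded norm. All inverses involved have norm at most $1/\gamma$. So removing the bars changes the two quantities by $O(d/(\lambda\gamma^2))=O(d/L)$ and $O(d/(\lambda\gamma^3))=O(dL)$, respectively. For large $N$, it follows that
$$
\log\det A_\pi-\log\det A_0\ge d,\qquad\gamma\big(\operatorname{tr}A_0^{-1}-\operatorname{tr}A_\pi^{-1}\big)\ge0.4\,d. \tag{E.1}
$$

### E.2 Realization by the squared exponential kernel

The matrix $B=A_\theta-\gamma I$ has constant diagonal $2+\gamma$ and satisfies $(\gamma/2)I\preceq B\preceq5I$. Put $r=N/m\ge L^{92}$, $t=1/(r\gamma)$ and $c_0=1-(2+\gamma)t$. Define
$$
\mathbf K=c_0\mathbf 1\mathbf 1^\top+tB .
$$

Let $t'=t/c_0$, and let $\Phi$ have entries $\log(1+t'B_{ij})$. The $j$th entrywise power of $B$ has norm at most $5^j$, so
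$$
\|\Phi-t'B\|\le50t'^2\le t'\gamma/2 .
$$
Thus $\Phi$ is positive semidefinite, and so is the Gram matrix of points $p_1,\dots,p_m\in\mathbb R^N$. These points satisfy
$$
e^{-|p_i-p_j|^2/2}=\frac{1+t'B_{ij}}{1+t'(2+\gamma)}=\mathbf K_{ij}.
$$

Take the input distribution to be uniform on them. Even if the algorithm is told the index of every sampled input, each kernel query reveals at most one entry of $Y$.

### E.3 Conclusion

Let $n_i$ count the training inputs with index $i$. By a Chernoff bound, every $n_i$ lies in $r(1\pm L^{-45})$, except with probability $o(1/N)$. The posterior covariance on the support is $(\mathbf K^{-1}+\operatorname{diag}(n_i))^{-1}$. In the semidefinite order, this is within a factor $1+O(L^{-45})$ of
$$
r^{-1}\big(I-(I+r\mathbf K)^{-1}\big),\qquad\text{where } I+r\mathbf K=A_\theta/\gamma+rc_0\mathbf 1\mathbf 1^\top .
$$
The rank-one term changes the trace of the inverse by at most 1, and the log-determinant by at most $\log(1+N)$. Also $mL^{-45}=O(d/L)$. Writing $\bar v$ for the average of $v_*$ over the test input, we obtain
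$$
N\bar v=m-\gamma\operatorname{tr}A_\theta^{-1}+O(d/L),\qquad
\log\det(K+I)=\log\det(A_\theta/\gamma)+O(d/L).
$$
By (E.1), both $\bar v$ and $N^{-1}\log\det(K+I)$ are larger at $\theta=\pi$ than at $\theta=0$, by at least $d/(3N)$.

Both targets lie in $[0,1]$, so we may assume the output does too. If the algorithm makes at most $d^2/2$ queries, Proposition 4.2 shows that its expected outputs in the two cases differ by at most $1/N$. On the excluded event we extend the algorithm arbitrarily, which changes expectations by $o(1/N)$.

The two expected absolute errors therefore sum to at least $d/(4N)$. So for one value of $\theta$ and one admissible realization of $(\xi,Z)$, the expected error is at least $d/(8N)$. Since $d=N/\log^{O(1)}N$, the theorem follows. ∎

## F Proof of Lemma 5.1

Let $\mathcal A=\delta\nabla$, which satisfies $\nabla\mathcal Au=(\mathcal A+\nabla^2V)\nabla u$. The resolvent $\mathcal R=(I+\mathcal A)^{-1}$ of its Friedrichs extension is a symmetric Markov operator (Bakry et al., 2014). Applied coordinatewise to vector fields, it contracts every $L^p(\nu)$ norm and leaves zero coordinates zero.

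**An approximate solution.** Define
$$
r_0=\nabla G,\qquad w_j=\mathcal Rr_j,\qquad r_{j+1}=-Pw_j,\qquad w=\sum_{j<M}w_j .
$$
The sum telescopes to give $(\mathcal A+\nabla^2V)w=\nabla G-r_M$. The coordinates of $w$ vanish in layers more than $(M-1)\varrho$ from those of $G$, so $\langle\nabla F,w\rangle=0$.

Put $1/p_j=1/8+j/(8M)$. Hölder's inequality gives $\|r_j\|_{p_j}\le a^j\Gamma$. Since $p_j\ge4$ for $j\le M$,
$$
\|r_M\|_2\le a^M\Gamma,\qquad\|w\|_4\le M(1+a^M)\Gamma .
$$

**Smoothing.** Let $\chi_t(x)=\chi(x/t)$, where $\chi$ is a smooth cutoff equal to one near the origin. We have $w\in L^4$ and $\nabla w,\mathcal Aw\in L^2$. Moreover $\nabla\chi_t\to0$ uniformly, and $\mathcal A\chi_t\to0$ in $L^4$. Hence $\chi_tw\to w$ and $(\mathcal A+\nabla^2V)(\chi_tw)\to(\mathcal A+\nabla^2V)w$ in $L^2$.

By interior elliptic regularity, $\chi_tw$ is a compactly supported $H^2$ field, so we can also mollify it. Both operations preserve zero coordinates. We may therefore take $w$ smooth and compactly supported, at the cost of arbitrarily small $L^2$ errors that we send to zero at the end.

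**The remainder is nearly constant.** Put $u=G-\delta w$. Integration by parts and the commutation relation give
$$
\mathbb E_\nu\langle\nabla\delta w,\nabla u\rangle=\mathbb E_\nu\langle w,\nabla\mathcal Au\rangle=\mathbb E_\nu\langle(\mathcal A+\nabla^2V)w,\nabla u\rangle .
$$
It follows that $\|\nabla u\|_2^2=\mathbb E_\nu\langle r_M,\nabla u\rangle$, and so $\|\nabla u\|_2\le a^M\Gamma$. We also have $\mathbb E_\nu u=\mathbb E_\nu G$. Since $\langle\nabla F,w\rangle=0$, we have $\mathbb E_\nu[Fu]=\mathbb E_\nu[FG]$.

For (a), these identities give $\operatorname{Cov}_\nu(F,G)=\operatorname{Cov}_\nu(F,u)$. Since $\nabla^2V\succeq\frac34I$, the measure $\nu$ satisfies a Poincaré inequality with constant $4/3$. Apply it to $F$ and to $u$.

For (b), write $F=u+\delta(w+h)$. Then
$$
\mathbb E_\nu[FG]=\mathbb E_\nu u^2+\mathbb E_\nu\langle w+h,\nabla u\rangle\ge(\mathbb E_\nu G)^2-\|w+h\|_2\,a^M\Gamma ,
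$$
and the bound on $w$ completes the proof. ∎
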